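\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Sf}{\mathfrak S}
\newcommand{\Dep}{\mathfrak D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}

\begin{document}

\begin{center}
{\Large\bf The Exact Rate of Asymptotic Independence between\\[1mm] Rank-Based $L_q$ and Maximum Statistics}
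\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhao, Wang and Feng showed that, for $p$ mutually independent variables, a fixed block of $L_q$ power sums of pairwise rank correlations is asymptotically independent of the largest correlation. We find the leading term of the dependence that remains. If $q$ is the largest exponent in the block, the uniform distance between the joint distribution function and the product of its two marginals is asymptotic to an explicit constant times $(\log p)^{dq/2}/p$. Here $d=1$ for linear and non-degenerate rank statistics and $d=2$ for degenerate ones. The sample size $n$ does not enter this rate, and the upper bound holds whenever $\log p=o(n)$. We also obtain the leading term for an exponent that grows with $p$, and prove that a block of any size is asymptotically independent of the maximum if and only if $\limsup dq/\log p\le2$.
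\end{abstract}

\noindent{\bf Keywords:} asymptotic independence; high-dimensional independence; $L_q$ tests; phase transition; rank correlation; rate of convergence.

\medskip
\noindent{\bf MSC2020 subject classifications:} Primary 62G10, 62G20; secondary 60F05, 60G70.

\section{Introduction}

Consider $n$ independent observations of a random vector $\bm X=(X_1,\ldots,X_p)^\top$ with continuous margins, and the hypothesis
\[
H_0:\ X_1,\ldots,X_p\ \hbox{are mutually independent}.
\]
When $p$ is large, $H_0$ is commonly tested by aggregating pairwise correlations. Sums respond to many weak dependences and maxima to a few strong ones. Adaptive procedures use both, and calibrate the combination by treating the two as independent. This paper determines the size of the error made in that step.

For independent summands, the joint behaviour of the sum and the maximum is classical \citep{CT}. For sample covariances and Pearson correlations, asymptotic independence was proved by \citet{LX}, \citet{He}, \citet{Feng} and \citet{HK}. For rank correlations, \citet{LD} treated sums, \citet{HCL} and \citet{DHS} treated maxima, and \citet{WLFM} joined the $L_2$ statistic to the maximum.

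The closest result is Theorem 2.2 of \citet{ZWF}. It states that a fixed block of even power sums has a Gaussian limit that is independent of the Gumbel limit of the maximum. It covers three classes of rank correlations, under $\log p=o(n^{1/3})$ or a stronger restriction, and under factorization and cumulant conditions for U-statistics. The proof combines Bonferroni's inequalities with the deletion of the variables involved in an exceedance. \citet{Shi} isolated this argument as a general principle. Deleting one variable moves a standardized sum by an amount of order $p^{-1/2}$. The rate bound of \citet{ZWF} pays for this movement in full, and it also contains the error of the normal approximation. It does not identify the true order of the dependence.

Exponents that grow with the number of terms have been studied for independent samples by \citet{Schlather}, \citet{BBM} and \citet{Bogachev}. There the limit of a power sum changes from Gaussian to stable at an exponent of logarithmic order. Those papers suggest where a threshold should lie for rank correlations, which are only pairwise independent.

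We make three contributions. First, for a fixed block we obtain the leading term of the dependence, uniformly in all arguments. It is of order $1/p$ times a power of $\log p$, even when $p$ is far larger than $n$. The expansion holds for $\log p=o(n)$ and needs no factorization or cumulant condition. Second, in the range of dimensions covered by the Gumbel limits above, we obtain the leading term for a growing exponent, up to and including the critical window. Third, in the same range, we give a necessary and sufficient condition for the asymptotic independence of an arbitrary block. The main tool is a bound on characteristic functions at frequencies nearly as large as $p$. It shows that the movement caused by deletion cancels to first order.

Section \ref{sec:main} contains the assumptions, the theorems and examples. Section \ref{sec:disc} discusses what is left open. All proofs are in the Appendix.

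\paragraph{Notation.} Probabilities are computed under $H_0$, and limits are taken as $n\to\infty$ with $p=p_n\to\infty$. We write $N=\binom p2$. The symmetric group is $\Sf_n$, and $\sgn$ is its sign character. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. The constants $c,C>0$ do not depend on $n$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\Phi_\Sigma$ for the distribution function of $N(0,\Sigma)$, and $\E(Y;B)=\E(Y\ind_B)$.

\section{Methodology and main theory}\label{sec:main}

\subsection{Rank-based classes and power sums}

Let $\pi_s\in\Sf_n$ list the ranks of the observations of $X_s$. Under $H_0$ these permutations are independent and uniform. A rank correlation $A_{st}$, $s<t$, is a function of $\sigma_{st}=\pi_t\pi_s^{-1}$. The $\sigma_{st}$ are uniform and pairwise independent. We take $A_{st}$ to be centered and consider the classes used by \citet{WLFM} and \citet{ZWF}.
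\begin{itemize}
\item[(V)] Simple linear rank statistics $A_{st}=\sum_i\alpha_{ni}\alpha'_{n\sigma_{st}(i)}$. The scores sum to zero and satisfy $0<\max_i\alpha_{ni}^2\le Cn^{-1}\sum_i\alpha_{ni}^2$, and likewise for $\alpha'$.
\item[(W)] U-statistics with a fixed, bounded, symmetric, rank-based kernel $h$ of order $m$ whose first Hoeffding projection is not zero.
\item[(Q)] U-statistics with such a kernel whose first projection is zero and whose second projection $h_2$ is not. The eigenvalues of $h_2$ are $\omega_1,\omega_2,\ldots$, in decreasing order of absolute value.
\end{itemize}
We put the three classes on a common chi-square scale:
\begin{equation}\label{eq:T}
T_{st}=\frac{A_{st}^2}{\Var(A_{12})}\quad\hbox{for (V), (W)},\qquad
T_{st}=\frac{(n-1)|A_{st}|}{\binom m2|\omega_1|}\quad\hbox{for (Q)}.
\end{equation}
Thus $T_{st}=T(\sigma_{st})$ for a function $T=T_n\ge0$, which we also regard as a random variable on $\Sf_n$. For a positive integer $r$ let
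\[
Z_r=\frac{\sum_{s<t}(T_{st}^r-\E T^r)}{\{N\Var(T^r)\}^{1/2}},\qquad L=\max_{s<t}T_{st}.
\]
For even $q$, the $L_q$ statistic of \citet{ZWF} is $Z_r$ with
\[
r=dq/2,\qquad d=1\ \hbox{for (V), (W)},\qquad d=2\ \hbox{for (Q)}.
\]
For a finite set $\cR$ of positive integers, put $\bm Z_\cR=(Z_r)_{r\in\cR}$. The object of study is
\[
\Dep(\cR)=\sup_{x,y}\bigl|\Pp(\bm Z_\cR\le x,\,L\le y)-\Pp(\bm Z_\cR\le x)\Pp(L\le y)\bigr|.
\]
It does not depend on how the power sums or the maximum are centered and scaled.

\subsection{Mathematical assumptions}

The theorems hold for any functions $T:\Sf_n\to[0,\infty)$ that satisfy the following conditions on a single pair.

\begin{assumption}\label{A1}
We have $\log p=o(n)$, and there are constants $c_0,C_0>0$ such that
\begin{itemize}
\item[(a)] $T$ converges in distribution to a variable $T_\infty$ without atoms;
\item[(b)] $\Pp(T>x)\le C_0e^{-c_0x}$ for all $x\ge0$;
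\item[(c)] $|T(\sigma\circ(1\,2))^{1/2}-T(\sigma)^{1/2}|\le C_0n^{-1/2}$ for all $\sigma\in\Sf_n$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
There are constants $c_1>0$ and $\nu>-1$ such that $\Pp(T>x_n)\sim c_1x_n^\nu e^{-x_n/2}$ for every sequence $x_n\to\infty$ with $x_n=O(\log p)$.
\end{assumption}

\begin{proposition}\label{prop:classes}
For each of the classes {\rm(V), (W)} and {\rm(Q)}, Assumption \ref{A1} holds whenever $\log p=o(n)$. Assumption \ref{A2} holds in each of the following cases.
\begin{itemize}
\item[(i)] Class {\rm(V)}, if $\log p=o(n^{1/3})$ and the $\alpha_{ni}$ are the centered values at $i/(n+1)$ of a fixed function with bounded derivative.
\item[(ii)] Class {\rm(W)}, if $\log p=o(n^{1/3})$.
\item[(iii)] Class {\rm(Q)}, if the $\omega_v$ are nonnegative and summable, the eigenfunctions are uniformly bounded, and $\log p=o(n^\vartheta)$ for some
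\[
\vartheta<\sup\Bigl\{k\in[0,1/3):\sum_{v>\lfloor n^{(1-3k)/5}\rfloor}\omega_v=O(n^{-k})\Bigr\}.
\]
\end{itemize}
In case {\rm(iii)}, moreover, $\max_{s<t}|A_{st}|=\max_{s<t}A_{st}$ with probability $1-o(1/p)$.
\end{proposition}

The hypotheses of Theorem 2.2 of \citet{ZWF} therefore imply both assumptions. Under those hypotheses, our results also apply to the one-sided maximum that they use for class (Q).

Put
\[
\lambda(y)=N\Pp(T>y),\qquad b=4\log p+2\nu\log(4\log p)+2\log(c_1/2),\qquad M=L-b.
\]
When Assumption \ref{A2} is not imposed, we take $b=4\log p$. When it is, $\lambda(b+y)\to e^{-y/2}$, and \eqref{eq:poisson} below shows that $M$ has the limiting distribution function $G(y)=\exp(-e^{-y/2})$.

\subsection{The exact rate of block asymptotic independence}

\begin{theorem}\label{thm:fixed}
Let Assumption \ref{A1} hold and fix $\cR=\{r_1<\cdots<r_K\}$. Put $r=r_K$ and $v_r=\Var(T_\infty^r)$, and let $\Sigma$ be the correlation matrix of $(T_\infty^{r_1},\ldots,T_\infty^{r_K})$. Then $\bm Z_\cR\Rightarrow N(0,\Sigma)$ and, uniformly in $x\in\R^K$ and $y\in\R$,
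\begin{multline}\label{eq:fixed}
\Pp(\bm Z_\cR\le x,\,L\le y)-\Pp(\bm Z_\cR\le x)\Pp(L\le y)\\
=\frac{\partial\Phi_\Sigma(x)}{\partial x_K}\,e^{-\lambda(y)}\,\frac{N\E(T^r;T>y)}{(Nv_r)^{1/2}}+o\Bigl\{\frac{(\log p)^r}p\Bigr\}.
\end{multline}
Moreover, $\Dep(\cR)=O\{(\log p)^r/p\}$. If Assumption \ref{A2} also holds, then
\begin{equation}\label{eq:const}
\Dep(\cR)\sim\frac{(4\log p)^r}{e\,(\pi v_r)^{1/2}\,p}.
\end{equation}
\end{theorem}

Together with $M\Rightarrow G$, this contains Theorem 2.2 of \citet{ZWF} and gives its exact rate.

\begin{remark}
Suppose that the events $\{\bm Z_\cR\not\le x\}$ and $\{L>y\}$ have probabilities $\alpha_1$ and $\alpha_2$. The test that rejects on their union has size $1-(1-\alpha_1)(1-\alpha_2)$ minus the left side of \eqref{eq:fixed}. The leading term is nonnegative, so treating the two tests as independent is conservative to first order.
\end{remark}

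\subsection{Growing exponents and the independence threshold}

For large $r$, the variance of $T^r$ can come from values that are unlikely to occur among $N$ pairs. We therefore standardize by a truncated variance:
\[
f_r=(T/b)^r,\qquad \cV_r=N\Var(f_r\wedge1),\qquad
\widehat Z_r=\cV_r^{-1/2}\sum_{s<t}\{f_r(\sigma_{st})-\E f_r\}.
\]

\begin{theorem}\label{thm:growing}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the positive integers $r=r_n$ satisfy $r/\log p\to\gamma\in[0,1]$. Put $\beta=1-\gamma/2$. Then $\cV_r\to\infty$, $\widehat Z_r\Rightarrow N(0,1)$ and, uniformly in $x,y\in\R$,
\[
\Pp(\widehat Z_r\le x,\,M\le y)-\Pp(\widehat Z_r\le x)\Pp(M\le y)
=\cV_r^{-1/2}\bigl\{\beta^{-1}e^{-\beta y/2}G(y)\varphi(x)+o(1)\bigr\}.
\]
Consequently
\[
\Dep(\{r\})\sim\beta^{\beta-1}e^{-\beta}(2\pi\cV_r)^{-1/2}.
\]
With $0\log0=0$, we have
\begin{equation}\label{eq:Vpower}
\cV_r=p^{2(1-\gamma+\gamma\log\gamma)+o(1)}.
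\end{equation}
If $\gamma=1$ and $w=(r-\log p)(2/\log p)^{1/2}$ is bounded below, then
\begin{equation}\label{eq:Vcrit}
\cV_r\sim(2\log p)^{1/2}\,\Phi(-w)/\varphi(w).
\end{equation}
\end{theorem}

Thus the dependence is polynomially small in $p$ when $\gamma<1$. It has order $(\log p)^{-1/4}$ when $w$ is bounded, and order $(r/\log p-1)^{1/2}$ when $\gamma=1$ and $w\to\infty$.

\begin{theorem}\label{thm:block}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\cR=\cR_n$ be arbitrary nonempty finite sets of positive integers, and put $\bar r=\max\cR$. Then
\[
\Dep(\cR)\to0\quad\hbox{if and only if}\quad\limsup\bar r/\log p\le1.
\]
In that case, for all large $n$,
\begin{equation}\label{eq:block}
c\,\cV_{\bar r}^{-1/2}\le\Dep(\cR)\le C\bigl(\cV_{\bar r}^{-1/2}+p^{-1/3}\log p\bigr).
\end{equation}
\end{theorem}

\subsection{Representative examples}

For Spearman's $\rho$ and Kendall's $\tau$, the variable $T_\infty$ is $\chi_1^2$, so $v_1=2$, $v_2=96$ and $v_3=10170$. When $\log p=o(n^{1/3})$, the block $(L_2,L_4,L_6)$ has
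\[
\Dep\sim\frac{64(\log p)^3}{e\,(10170\pi)^{1/2}\,p}.
\]
A block with largest exponent $q$ is asymptotically independent of the maximum exactly when $\limsup q/\log p\le2$.

For Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ and Bergsma--Dassios--Yanagimoto's $\tau^*$, the conditions in Proposition \ref{prop:classes}(iii) hold when $\log p=o(n^{1/8-\delta})$ for some $\delta>0$ \citep[Section 2 and Corollary 4.1]{DHS}. The same block then has $\Dep\asymp(\log p)^6/p$, and the threshold is $\limsup q/\log p\le1$. For all five coefficients, the upper bounds of these orders for $(L_2,L_4,L_6)$ persist throughout $\log p=o(n)$.

\section{Discussion}\label{sec:disc}

The leading dependence between a fixed $L_q$ block and the maximum comes from the direct contribution of the extreme pairs to the highest power sum. Their influence on the other pairs is of smaller order. The results concern dependence alone. The Gaussian and Gumbel approximations of the two marginals have their own errors, which may be larger.

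Two questions remain. For growing blocks with more than one element, \eqref{eq:block} gives the exact order only when its first term dominates, and we do not know whether the second term can be removed. Our proof also uses $\log p=o(n)$, and it says nothing about the rate for larger $p$.

\appendix

\section{Two general lemmas}

\subsection{Products over all pairs}

The first lemma borrows two ideas. One is the bound on convolution operators through the smallest degree of a representation \citep{Gowers}. The other is the symmetrization of characteristic functions by the Cauchy--Schwarz inequality \citep{Gotze}. We use the classical fact that, for $n\ge5$, every irreducible representation of $\Sf_n$ other than the trivial and sign representations has dimension at least $n-1$; see \citet{Rasala}.

\begin{lemma}\label{lem:prod}
Let $n\ge5$, $p'\ge2$ and $g:\Sf_n\to\mathbb C$ with $|g|\le1$. Put $\mu=\E g$ and $\vs=(1-|\mu|^2)^{1/2}$. Suppose that $|\E(g\sgn)|\le\rho\vs$ for some $\rho\ge(n-1)^{-1/2}$. Then
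\begin{equation}\label{eq:proda}
\Bigl|\E\prod_{s<t\le p'}g(\sigma_{st})-\mu^{\binom{p'}2}\Bigr|\le\binom{p'}2\rho\vs^2.
\end{equation}
Suppose also that an integer $k\ge1$ and a real $\ell>0$ satisfy $k+2\ell\le p'$ and $8k\vs^2(1+\ell\rho^2e^{2\ell\vs})\le1$. Then, for any complex functions $a_s$ with $|a_s|\le1$,
\begin{equation}\label{eq:prodb}
\Bigl|\E\prod_{s\le p'}a_s(\pi_s)\prod_{s<t\le p'}g(\sigma_{st})\Bigr|\le e^{-k\ell\vs^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $g$ by a constant of modulus one, we may assume that $\mu\ge0$. Let $Y$ be uniform on $\Sf_n$ and define
\[
(\mathcal Kh)(\pi)=\E_Y[h(Y)\{g(Y\pi^{-1})-\mu\}].
\]
The operator $\mathcal K^*\mathcal K$ commutes with right translations and has trace $\E|g-\mu|^2\le\vs^2$. The functions $1$ and $\sgn$ are eigenfunctions, with eigenvalues $0$ and $|\E(g\sgn)|^2$. On their orthogonal complement, every eigenspace is a representation without one-dimensional components, so it has dimension at least $n-1$. Hence $\|\mathcal K\|\le\rho\vs$. The same holds with $\bar g$ in place of $g$.

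Fix $g_1,g_2,\ldots\in\{g,\bar g\}$. For independent uniform $\pi_1,\pi_2,\ldots$ put
\[
H_s(Y)=\prod_{i\le s}g_i(Y\pi_i^{-1}),\qquad\psi_s=\E_YH_s(Y),\qquad u_s=1-|\psi_s|^2,
\]
with $H_0=1$. Then $\psi_s=\mu\psi_{s-1}+\Delta_s$, where
\[
\Delta_s=\E_Y[\{H_{s-1}(Y)-\psi_{s-1}\}\{g_s(Y\pi_s^{-1})-\mu\}].
\]
Let $\E_{s-1}$ denote expectation given $\pi_1,\ldots,\pi_{s-1}$. Since $\E_Y|H_{s-1}-\psi_{s-1}|^2\le u_{s-1}$,
\begin{equation}\label{eq:Delta}
\E_{s-1}\Delta_s=0,\qquad|\Delta_s|^2\le\vs^2u_{s-1},\qquad\E_{s-1}|\Delta_s|^2\le\rho^2\vs^2u_{s-1}.
\end{equation}

First take every $g_i=g$. Then $\E\psi_s=\mu^s$, so $\E u_s\le1-\mu^{2s}\le s\vs^2$. By \eqref{eq:Delta}, $\E|\psi_s-\mu^s|^2\le\rho^2s^2\vs^4$. Let $P_s$ be the expected product over all pairs in $\{1,\ldots,s\}$. Integrating over $\pi_{s+1}$ first gives $|P_{s+1}-\mu^sP_s|\le\rho s\vs^2$. Summing over $s$ proves \eqref{eq:proda}.

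For \eqref{eq:prodb}, write the integrand as
\[
a(\pi_1,\ldots,\pi_k)\,a'(\pi_{k+1},\ldots,\pi_{p'})\prod_{s\le k<t}g(\sigma_{st}),\qquad|a|,|a'|\le1.
\]
Apply the Cauchy--Schwarz inequality in $(\pi_{k+1},\ldots,\pi_{p'})$, and expand the square with an independent copy of $(\pi_1,\ldots,\pi_k)$. The square of the left side of \eqref{eq:prodb} is then at most
\[
\E|\psi_{2k}|^{p'-k}\le\E e^{-\ell u_{2k}},
\]
where $g_i=g$ for $i\le k$ and $g_i=\bar g$ for $i>k$.

Put $\eta_s=2\mu\operatorname{Re}(\bar\psi_{s-1}\Delta_s)$. By \eqref{eq:Delta},
\[
u_s\ge\vs^2+(1-2\vs^2)u_{s-1}-\eta_s,\quad\E_{s-1}\eta_s=0,\quad|\eta_s|\le2\vs,\quad\E_{s-1}\eta_s^2\le4\rho^2\vs^2u_{s-1}.
\]
Let $\delta=2\vs^2(1+\ell\rho^2e^{2\ell\vs})$, so that $\delta\le1/(4k)$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
\[
\E_{s-1}e^{-zu_s}\le\exp\{-z\vs^2-z(1-\delta)u_{s-1}\},\qquad0\le z\le\ell.
\]
Iterate this $2k$ times, starting from $z=\ell$. Since $(1-\delta)^{2k}\ge1/2$, we obtain $\E e^{-\ell u_{2k}}\le e^{-k\ell\vs^2}$.
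\end{proof}

\subsection{An interpolation formula}

The second lemma is a generating-function form of the Chen--Stein argument \citep{AGG}. Here $T$ is any real function and $\xi$ is any centered vector-valued function on $\Sf_n$. Fix $y$ with $\lambda=\lambda(y)>0$. For a pair $e$ let $I_e=\ind\{T(\sigma_e)>y\}$, and put
\[
S=\sum_e\xi(\sigma_e),\qquad J=\sum_eI_e.
\]
Given $e$, let $S^\circ$ and $J^\circ$ be the same sums over the pairs disjoint from $e$. Let $R$ be the sum of $\xi$ over the pairs that share exactly one index with $e$. Thus $S=\xi(\sigma_e)+R+S^\circ$. The function
\[
F_\theta(x)=\E\{(1-\theta)^{J^\circ};S^\circ\le x\},\qquad0\le\theta\le1,
\]
does not depend on $e$.

Given $\sigma_e$ and the permutations with index outside $e$, each of the two permutations with index in $e$ is uniform. Hence so is $\sigma_{e'}$ for every pair $e'$ that occurs in $R$. On the other hand, given the two permutations with index in $e$, the vector $R$ is a sum of $p-2$ independent centered terms. Therefore
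\begin{equation}\label{eq:R}
\E\{R\mid\sigma_e,(\pi_u)_{u\notin e}\}=0,\qquad\E(|R|^2\mid\sigma_e)\le4p\E|\xi|^2.
\end{equation}
The second bound also holds for subvectors of $\xi$, and for sums over a subset of the $p-2$ terms. Define the deletion error
\[
\kappa=\sup_{e,\sigma_e,\theta,x}\bigl|\E\{(1-\theta)^{J^\circ}\ind(S^\circ+R\le x)\mid\sigma_e\}-F_\theta(x)\bigr|.
\]

\begin{lemma}\label{lem:interp}
For $p\ge8$, with absolute implied constants,
\begin{equation}\label{eq:poisson}
\Pp(L\le y)=e^{-\lambda}+O(1/p),\qquad\Pp(L\le y)\le1/\lambda,
\end{equation}
and
\begin{multline}\label{eq:interp}
\Pp(S\le x,\,L\le y)-\Pp(S\le x)\Pp(L\le y)\\
=\int_0^1\lambda e^{-\lambda(1-\theta)}\bigl[\E F_\theta(x-\xi)-\E\{F_\theta(x-\xi)\mid T>y\}\bigr]d\theta+O(\kappa+1/p).
\end{multline}
\end{lemma}

\begin{proof}
By pairwise independence, the variances of $J$ and $J^\circ$ are at most their means. Also $\E J^\circ\ge\lambda/2$. Chebyshev's inequality gives $\Pp(J=0)\le1/\lambda$ and
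\begin{equation}\label{eq:cheb}
\E(1-\theta)^{J^\circ}\le\min(1,\,8/\lambda+e^{-\theta\lambda/4})\le C/(1+\theta\lambda).
\end{equation}
Let $H(\theta)=\E\{(1-\theta)^J;S\le x\}$. Then
\[
H'(\theta)+\lambda H(\theta)=\frac\lambda N\sum_e\Bigl[\E\{(1-\theta)^J\ind(S\le x)\}-\E\{(1-\theta)^{J-I_e}\ind(S\le x)\mid I_e=1\}\Bigr].
\]
Replace both exponents by $J^\circ$. By the conditional uniformity noted above and \eqref{eq:cheb}, each expectation changes by at most
\[
2p\,\theta(\lambda/N)\,\E(1-\theta)^{J^\circ}\le C/p.
\]
Conditioning on $\sigma_e$ now shows that each square bracket equals the one in \eqref{eq:interp}, up to $O(\kappa+1/p)$. Finally,
\[
H(1)-e^{-\lambda}H(0)=\int_0^1e^{-\lambda(1-\theta)}\{H'(\theta)+\lambda H(\theta)\}\,d\theta.
\]
Taking $\xi=0$ and $x=0$ gives the first part of \eqref{eq:poisson}, and \eqref{eq:interp} follows.
\end{proof}

\section{Single-pair moment calculations}

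\begin{lemma}\label{lem:mom}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $\mathfrak m(r)=c_1r2^{r+\nu}\Gamma(r+\nu)$.
\begin{itemize}
\item[(i)] If $r\to\infty$ and $r=O(\log p)$, then, uniformly in $z\in(0,\infty]$,
\[
\E(T\wedge z)^r=\mathfrak m(r)\bigl[\Phi\{(z-2r)/(2\sqrt r)\}+o(1)\bigr].
\]
\item[(ii)] If $r/\log p\to\gamma\in[0,1]$ and $\beta=1-\gamma/2$, then $N\E(f_r;T>b+y)\to\beta^{-1}e^{-\beta y/2}$ for each $y$.
\item[(iii)] If in addition $r\to\infty$, then
\[
r\E T^r=o[\{\E(T\wedge b)^{2r}\}^{1/2}],\qquad\cV_r\sim N\E(f_r\wedge1)^2\to\infty,
\]
and $N\Pp(f_r>u)=o(\cV_r)$ for each $u\in(0,1]$. Moreover, \eqref{eq:Vpower} holds for both $\cV_r$ and $N\E f_r^2$. These two quantities are asymptotically equal if $\gamma<1$, and \eqref{eq:Vcrit} holds under the conditions stated there.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write the moment as $\int_0^zrx^{r-1}\Pp(T>x)\,dx$. By Stirling's formula, $\mathfrak m(r)=(2r/e)^rr^{O(1)}$. The range $x\le\sqrt r$ contributes at most $r^{r/2}$. By Assumption \ref{A1}(b), the range $x\ge C_1r$ contributes $o\{\mathfrak m(r)\}$ if $C_1$ is large. In between, Assumption \ref{A2} holds uniformly. There the integrand is $\{1+o(1)\}\mathfrak m(r)$ times the gamma density with shape $r+\nu$ and scale $2$. The central limit theorem for this density gives (i).

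(ii) We have
\[
N\E(f_r;T>b+y)=(1+y/b)^r\lambda(b+y)+\int_y^\infty\frac rb(1+u/b)^{r-1}\lambda(b+u)\,du.
\]
The range $u>C_1b$ is negligible for large $C_1$, by Assumption \ref{A1}(b). For $0\le u\le C_1b$, the integrand is at most $Ce^{u/3-u/2}$. By dominated convergence the limit is $e^{-\beta y/2}+(\gamma/4)\int_y^\infty e^{-\beta u/2}du=\beta^{-1}e^{-\beta y/2}$.

(iii) Eventually $3r\le b$, so
\[
\E(T\wedge b)^{2r}\ge(3r)^{2r}\Pp(T>3r)=(3e^{-3/4}r)^{2r}r^{O(1)}.
\]
Since $3e^{-3/4}>2/e$, part (i) gives the first claim. Hence
\[
\cV_r\sim N\E(f_r\wedge1)^2=N\int_0^12v\,\Pp(f_r>v)\,dv.
\]
For fixed $0<v<u\le1$, Assumption \ref{A2} gives
\[
\Pp(f_r>v)/\Pp(f_r>u)\sim\exp\{b(u^{1/r}-v^{1/r})/2\}.
\]
The lower limit of this ratio is at least $(u/v)^2$, because $\liminf b/(2r)\ge2$. As $\int_0^uv^{-1}dv=\infty$, Fatou's lemma gives $\cV_r/\{N\Pp(f_r>u)\}\to\infty$. The case $u=1$ gives $\cV_r\to\infty$.

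Part (i) gives $N\E f_r^2\sim N\mathfrak m(2r)b^{-2r}$, which has the order in \eqref{eq:Vpower}. It also gives $\cV_r\sim N\E f_r^2$ if $\gamma<1$. If $\gamma=1$, then eventually $1\le\cV_r\le N\E f_r^2=p^{o(1)}$.

For \eqref{eq:Vcrit}, use
\begin{equation}\label{eq:Vint}
N\E(f_r\wedge1)^2=\int_0^\infty2re^{-2rt}\lambda(be^{-t})\,dt,
\end{equation}
together with
\begin{equation}\label{eq:lam}
\lambda(be^{-t})\sim\exp\{b(1-e^{-t})/2-\nu t\}\quad\hbox{uniformly for }0\le t\le2.
\end{equation}
The range $t>2$ contributes at most $Ne^{-4r}=o(1)$. On $[0,2]$ we have $1-e^{-t}\le t-t^2/4$. Put $t=s(2\log p)^{-1/2}$. Then $e^{-2rt}\lambda(be^{-t})$ is at most $Ce^{-(w-1)s-s^2/5}$, and it is asymptotic to $e^{-ws-s^2/2}$ uniformly for bounded $s$. Apply dominated convergence, after rescaling $s$ by $w$ along subsequences where $w\to\infty$. This gives $\cV_r\sim(2\log p)^{1/2}\int_0^\infty e^{-ws-s^2/2}ds$, which is \eqref{eq:Vcrit}.
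\end{proof}

We treat the following two cases together.
\begin{itemize}
\item[(F)] Assumption \ref{A1} holds and $\cR$ is fixed, as in Theorem \ref{thm:fixed}.
\item[(G)] Both assumptions hold, $\cR=\{r\}$, $r\to\infty$ and $r/\log p\to\gamma\in[0,1]$. Here $K=1$ and $\Sigma=1$.
\end{itemize}
In both cases put $r=\max\cR$ and
\[
\eps=\cV_r^{-1/2},\qquad\xi=\bigl(\cV_j^{-1/2}(f_j-\E f_j)\bigr)_{j\in\cR},\qquad\phi(\tau)=\E e^{i\tau^\top\xi}.
\]

\begin{lemma}\label{lem:single}
In cases {\rm(F)} and {\rm(G)} the following statements hold, with $j$ ranging over $\cR$.
\begin{itemize}
\item[(i)] We have $\eps\to0$ and $\E f_j\to0$. The quantities $1/p$ and $(\log p)^{K-1}p\E|\xi|^2$ are $o(\eps)$, and so is $\cV_j^{-1/2}$ for $j<r$.
\item[(ii)] $\lim_{B\to\infty}\limsup_nN\E(f_j;f_j>B)=0$. Hence $N\E(f_j;T>y)\le C\{1+\lambda(y)\}$.
\item[(iii)] $N\{1-\phi(\tau)\}\to\tau^\top\Sigma\tau/2$ for each $\tau$.
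\item[(iv)] There is $c>0$ such that, for every fixed $B\ge1$ and all large $n$, we have $1-|\phi(\tau)|\ge c|\tau|^2/N$ on $\{|\tau|\le B/\eps\}$. Uniformly on this set, $1-|\phi(\tau)|=O(\log^{-2}p)$.
\item[(v)] $|\E(e^{i\tau^\top\xi}\sgn)|\le C|\tau|(nN)^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (F), all moments of $T$ and of $T\wedge b$ converge to those of $T_\infty$. Thus $\cV_j\sim N\Var(T_\infty^j)b^{-2j}$ and $\eps\asymp(\log p)^r/p$. The vector $N^{1/2}\xi$ has bounded third moments, and its covariance matrix tends to $\Sigma$. This matrix is positive definite, because $T_\infty$ has no atoms. Part (i) follows, since $r\ge K$. Part (ii) follows from Assumption \ref{A1}(b). Parts (iii) and (iv) follow by Taylor expansion, since $|\tau|N^{-1/2}=O(1/\log p)$ when $|\tau|\le B/\eps$.

In case (G), Lemma \ref{lem:mom}(ii) gives part (ii), since $f_r$ is bounded on $\{T\le b+y\}$ for fixed $y$. It also gives $N\E(f_r-1)_+=O(1)$. Since $f_r\wedge1\le T/b$, we have $\E f_r\to0$ and
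\[
\cV_r/N\le\E(f_r\wedge1)^2\le C\log^{-2}p.
\]
Next, $p\E\xi^2/\eps\le p\E f_r^2/\cV_r^{1/2}$. By Lemma \ref{lem:mom}(iii), this is $O(\cV_r^{1/2}/p)$ if $\gamma<1$ and at most $p^{-1+o(1)}$ if $\gamma=1$. This proves (i).

Let $\xi'=\eps\{f_r\wedge1-\E(f_r\wedge1)\}$. Then $|\xi'|\le\eps$, $N\E\xi'^2=1$ and $N\E|\xi-\xi'|\to0$, which gives (iii). For (iv), put $t=\eps\tau$ and let $f'_r$ be an independent copy of $f_r$. Restricting the expectation to $\{f_r,f'_r\le1/B\}$ gives
\[
1-|\phi(\tau)|^2=\E[1-\cos\{t(f_r-f'_r)\}]\ge\tfrac23t^2\{\cV_r/N-\Pp(f_r>1/B)\}.
\]
Lemma \ref{lem:mom}(iii) now gives the lower bound. The upper bound follows from $1-|\phi(\tau)|\le\E(1-\cos tf_r)\le(2+B^2)\E(f_r\wedge1)^2$.

For (v), the map $\sigma\mapsto\sigma\circ(1\,2)$ preserves the uniform law and reverses the sign. By Assumption \ref{A1}(c), the left side of (v) is at most
\[
\tfrac12|\tau|\,\E|\xi(\sigma\circ(1\,2))-\xi(\sigma)|\le\frac{C|\tau|}{(nN)^{1/2}}\sum_{j\in\cR}\frac{j(1+\E T^j)}{[\Var\{(T\wedge b)^j\}]^{1/2}}.
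\]
The sum is bounded in case (F) by the convergence of moments, and in case (G) by Lemma \ref{lem:mom}(iii).
\end{proof}

\section{Proof of Theorems \ref{thm:fixed} and \ref{thm:growing}}

By passing to subsequences, it is enough to treat cases (F) and (G). We apply Lemma \ref{lem:interp} with the vector $\xi$ above, so that $S=(\widehat Z_j)_{j\in\cR}$. We shall prove that, uniformly in $x$ and $y$,
\begin{equation}\label{eq:goal}
\Pp(S\le x,L\le y)-\Pp(S\le x)\Pp(L\le y)=\eps\bigl\{e^{-\lambda}N\E(f_r;T>y)\,\partial_K\Phi_\Sigma(x)+o(1)\bigr\},
\end{equation}
where $\lambda=\lambda(y)$ and $\partial_K=\partial/\partial x_K$. This is trivial if $\lambda=0$. If $\lambda>p$, both sides are $o(\eps)$ by \eqref{eq:poisson} and Lemma \ref{lem:single}(i), (ii). So assume $0<\lambda\le p$. All estimates below are uniform in such $y$ and in $\theta\in[0,1]$.

\paragraph{Step 1: decay of characteristic functions.}
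Fix $B\ge1$, let $|\tau|\le B/\eps$, and put
\[
g=e^{i\tau^\top\xi}\{1-\theta\ind(T>y)\}.
\]
In the notation of Lemma \ref{lem:prod}, $|\mu|\le1-\theta\lambda/N$ and $|\mu-\phi(\tau)|\le\theta\lambda/N$. Hence, by Lemma \ref{lem:single}(iv),
\[
\vs^2\ge\theta\lambda/N,\qquad\vs^2\ge\{1-|\phi(\tau)|\}/2\ge c|\tau|^2/N,\qquad\vs=O(1/\log p).
\]
By Lemma \ref{lem:single}(v),
\[
|\E(g\sgn)|\le C|\tau|(nN)^{-1/2}+\theta\lambda/N\le C(n^{-1/2}+p^{-1/2})\vs.
\]
We may therefore take $\rho^2=C(1/n+1/p)$. Since $\log p=o(n)$, this is $o(1/\log p)$.

Suppose that $p\vs\ge16$ and $p'\ge p/4$. Choose
\[
D=\max(1,100\,\vs\log p),\qquad\ell=D/\vs,\qquad k=\Bigl\lceil\min\Bigl(\frac p{16},\frac{6\log p}{D\vs}\Bigr)\Bigr\rceil.
\]
Then $D=O(1)$. For large $n$ we have $\ell\le p/16$ and $k+2\ell\le p'$. Also $k\vs^2\le0.06+o(1)$ and
\[
\min(p\vs/16,\,6\log p)\le k\ell\vs^2\le6\log p+o(1).
\]
Thus $k\ell\vs^2\rho^2e^{2\ell\vs}\to0$, and \eqref{eq:prodb} applies. Its right side is at most $\max(e^{-p\vs/32},p^{-3})\le C(1+p\vs)^{-3}$. When $p\vs<16$, the left side of \eqref{eq:prodb} trivially satisfies this last bound. So, for every set $U$ of at least $p/4$ indices and all $|a_s|\le1$,
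\begin{equation}\label{eq:decay}
\Bigl|\E\prod_{s\in U}a_s(\pi_s)\prod_{s<t,\ s,t\in U}g(\sigma_{st})\Bigr|\le C(1+|\tau|)^{-3}.
\end{equation}
The constant does not depend on $B$, provided that $n\ge n_0(B)$. Letting $B$ grow slowly, we find $h_0=o(\eps)$ with $h_0\ge1/p$ such that \eqref{eq:decay} holds for $|\tau|\le1/h_0$.

The inequality of \citet{Esseen} states that $\sup_a\Pp(|Y-a|\le h)\le Ch\int_{|t|\le1/h}|\E e^{itY}|\,dt$ for every real random variable $Y$. With \eqref{eq:decay} at $\theta=0$, it gives, for every coordinate $j$,
\begin{equation}\label{eq:anti}
\sup_a\Pp(|S_j^\circ-a|\le h)\le C(h+h_0),\qquad h\ge0.
\end{equation}
The same bound holds for $S_j^\circ+R_j$ given the two permutations with index in $e$, since $R$ then only contributes factors $a_s$. From \eqref{eq:anti},
\begin{equation}\label{eq:lip}
|F_\theta(x)-F_\theta(x')|\le C(|x-x'|+h_0).
\end{equation}

\paragraph{Step 2: the deletion error is $o(\eps)$.}
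Let $\E'$ denote expectation given $\sigma_e$. By \eqref{eq:R}, the linear term in Taylor's formula vanishes:
\begin{align*}
\Theta(\tau)&:=\E'\bigl\{(e^{i\tau^\top R}-1)e^{i\tau^\top S^\circ}(1-\theta)^{J^\circ}\bigr\}\\
&\phantom{:}=-\int_0^1(1-v)\,\E'\bigl\{(\tau^\top R)^2e^{i\tau^\top(S^\circ+vR)}(1-\theta)^{J^\circ}\bigr\}\,dv.
\end{align*}
Split the indices outside $e$ into three groups, each of size at least $p/4$. Write $R=R^{(1)}+R^{(2)}+R^{(3)}$ accordingly. Each of the nine products in the expansion of $(\tau^\top R)^2$ does not involve one of the groups, say $U$. Condition on all permutations with index outside $U$, apply \eqref{eq:decay}, and then use \eqref{eq:R}. This gives
\begin{equation}\label{eq:Theta}
|\Theta(\tau)|\le Cp\,\E|\xi|^2\,|\tau|^2(1+|\tau|)^{-3},\qquad|\tau|\le1/h_0.
\end{equation}

Let $\zeta$ be an independent random vector with a fixed law, such that $\E|\zeta|<\infty$ and its characteristic function vanishes outside the ball of radius $1/2$. Add $h_0\zeta$ to $S^\circ$ in both terms of the definition of $\kappa$. By \eqref{eq:anti} and the sentence after it, each term changes by $O(h_0)$. Next intersect the orthant $(-\infty,x]$ with $[-p,p]^K$. By Markov's inequality, each term changes by at most $C(1+N\E|\xi|^2)/p=o(\eps)$. By Fourier inversion, the remaining difference is at most
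\[
C\int_{|\tau|\le1/h_0}|\Theta(\tau)|\prod_{j=1}^K\min(p,|\tau_j|^{-1})\,d\tau\le Cp\,\E|\xi|^2(\log p)^{K-1}.
\]
To see the last bound, consider the region where $|\tau_j|$ is the largest coordinate and use \eqref{eq:Theta}. The integral of $|\tau_j|(1+|\tau_j|)^{-3}$ is finite, and each other coordinate contributes $O(\log p)$ because $1/h_0\le p$. Lemma \ref{lem:single}(i) now gives $\kappa=o(\eps)$.

\paragraph{Step 3: a local limit theorem.}
Put $\Psi(\tau)=\E\{e^{i\tau^\top S^\circ}(1-\theta)^{J^\circ}\}$. For each fixed $\tau$,
\begin{equation}\label{eq:Psi}
\Psi(\tau)-e^{-\theta\lambda}e^{-\tau^\top\Sigma\tau/2}\to0.
\end{equation}
Along subsequences with $\theta\lambda\to\infty$, this follows from \eqref{eq:cheb}. If $\theta\lambda$ is bounded, Lemma \ref{lem:single} gives $\theta N\E(|\xi|;T>y)\le C\eps\theta(1+\lambda)\to0$. Hence $N(1-\mu)=\tau^\top\Sigma\tau/2+\theta\lambda+o(1)$. In particular $N\vs^2=O(1)$, and \eqref{eq:Psi} follows from \eqref{eq:proda}. The same argument with $\theta=0$ and all $p$ indices proves that $S\Rightarrow N(0,\Sigma)$.

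Let $\bm e_K$ be the last coordinate vector. We claim that, for fixed $B$, uniformly in $x$ and $0\le v\le B$,
\begin{equation}\label{eq:llt}
F_\theta(x)-F_\theta(x-\eps v\bm e_K)=\eps\bigl\{ve^{-\theta\lambda}\partial_K\Phi_\Sigma(x)+o(1)\bigr\}.
\end{equation}
It suffices to consider sequences along which $v$, $\theta\lambda$ and the coordinates of $x$ converge, possibly to infinite limits. Consider the finite measure
\[
\eps^{-1}\E\bigl\{(1-\theta)^{J^\circ};\ x_K-\eps v<S_K^\circ+h_0\zeta_K\le x_K,\ (S_1^\circ,\ldots,S_{K-1}^\circ)\in\cdot\,\bigr\}
\]
on $\R^{K-1}$; it is a single number if $K=1$. By \eqref{eq:anti}, its distribution function at $(x_1,\ldots,x_{K-1})$ equals $\eps^{-1}$ times the left side of \eqref{eq:llt}, up to $o(1)$. Its Fourier transform at $\tau'$ is
\[
\frac1{2\pi}\int_0^v\!\!\int_\R e^{-it(x_K-\eps u)}\,\E(e^{ith_0\zeta_K})\,\Psi(\tau',t)\,dt\,du.
\]
Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$. By \eqref{eq:Psi}, \eqref{eq:decay} and dominated convergence, this transform differs by $o(1)$ from the Fourier transform of $ve^{-\theta\lambda}\varphi_\Sigma(\cdot,x_K)$. By L\'evy's continuity theorem, the measures converge weakly to the corresponding limit, which is absolutely continuous and possibly zero. Their distribution functions therefore converge uniformly. This proves \eqref{eq:llt}.

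\paragraph{Step 4: conclusion.}
We evaluate \eqref{eq:interp}. The weight $\lambda e^{-\lambda(1-\theta)}d\theta$ has total mass at most $1\wedge\lambda$. By Lemma \ref{lem:single}(i), (ii),
\[
\E|\xi|=o(\eps),\qquad|\xi-\eps f_r\bm e_K|\le o(\eps)\Bigl(1+\sum_{j\in\cR}f_j\Bigr),\qquad(1\wedge\lambda)\E(f_j\mid T>y)\le C.
\]
By \eqref{eq:lip}, we may therefore replace the square bracket in \eqref{eq:interp} by
\[
\E\{F_\theta(x)-F_\theta(x-\eps f_r\bm e_K)\mid T>y\}
\]
at a total cost of $o(\eps)$. On $\{f_r\le B\}$ apply \eqref{eq:llt}. By \eqref{eq:lip}, the event $\{f_r>B\}$ contributes at most $C\eps N\E(f_r;f_r>B)$. Let $n\to\infty$ and then $B\to\infty$. Since $\int_0^1\lambda e^{-\lambda(1-\theta)}e^{-\theta\lambda}d\theta=\lambda e^{-\lambda}$, we obtain \eqref{eq:goal}.

In case (F), $b^r\cV_r^{1/2}\sim(Nv_r)^{1/2}$, and $Z_j$ equals $\widehat Z_j$ times a deterministic factor that tends to one. The function $\partial_K\Phi_\Sigma$ is continuous on $[-\infty,\infty]^K$, and $e^{-\lambda}N\E(f_r;T>y)$ is bounded. Thus \eqref{eq:goal} gives \eqref{eq:fixed} and the upper bound in Theorem \ref{thm:fixed}.

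Under Assumption \ref{A2}, Lemma \ref{lem:mom}(ii) gives
\[
e^{-\lambda(b+y)}N\E(f_r;T>b+y)\to\beta^{-1}e^{-\beta y/2}G(y).
\]
The convergence is uniform on half-lines $[y_0,\infty)$, since both factors are monotone. It is uniform on $\R$ because the left side is at most $Ce^{-\lambda(b+y)}\{1+\lambda(b+y)\}$. This gives the expansion in Theorem \ref{thm:growing}. Finally,
\[
\sup_{z>0}\beta^{-1}z^\beta e^{-z}=\beta^{\beta-1}e^{-\beta},\qquad\sup_x\partial_K\Phi_\Sigma(x)=(2\pi)^{-1/2}.
\]
These give the asymptotics of $\Dep$ in both theorems; for \eqref{eq:const}, take $\beta=1$. Formulas \eqref{eq:Vpower} and \eqref{eq:Vcrit} were proved in Lemma \ref{lem:mom} for $r\to\infty$, and \eqref{eq:Vpower} is immediate for bounded $r$. \qed

\section{Proof of Theorem \ref{thm:block}}

Write $\cV=\cV_{\bar r}$, and suppose first that $\limsup\bar r/\log p\le1$. Theorem \ref{thm:growing}, applied along subsequences, gives $\cV\to\infty$. It also gives the lower bound in \eqref{eq:block}, because $\Dep(\cR)\ge\Dep(\{\bar r\})$.

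For the upper bound, call $r\in\cR$ \emph{low} if $r\le0.9\log p$, and \emph{high} otherwise. We use Lemma \ref{lem:interp} with coordinates
\[
\xi_r=\cV_r^{-1/2}(f_r-\E f_r)\quad\hbox{for low }r,\qquad\xi_r=f_r-\E f_r\quad\hbox{for high }r.
\]
If one of the two groups is empty, the corresponding terms below are omitted.

\paragraph{Low exponents.}
Every sequence of low exponents has a subsequence in case (F) or (G). Hence Lemma \ref{lem:mom} and \eqref{eq:anti} give, uniformly over low $r$,
\[
\cV_r\asymp N\E(f_r\wedge1)^2\asymp N\E f_r^2\asymp N\mathfrak m(2r)b^{-2r}
\]
and
\begin{equation}\label{eq:low}
\sup_a\Pp(|S_r^\circ-a|\le h)\le C(h+\cV_r^{-1/2}).
\end{equation}
In this range, $\mathfrak m(2r+2)/\{b^2\mathfrak m(2r)\}\le0.81+o(1)$. Also, $\E(f_r\wedge1)^2$ decreases in $r$. Summing a geometric series gives
\begin{equation}\label{eq:geom}
\sum_{r\ {\rm low}}\cV_r^{-1/2}\le C\cV^{-1/2}.
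\end{equation}

\paragraph{High exponents.}
Put $\Xi=\max_{r\ {\rm high}}(S_r-x_r)$ and define $\Xi^\circ$ in the same way from $S^\circ$. We claim that
\begin{equation}\label{eq:high}
\sup_{x,a}\Pp(a\le\Xi^\circ\le a+1)\le C\cV^{-1/2}.
\end{equation}
The argument follows the concentration-inequality approach to Stein's method \citep{CS}. Let
\[
g=(f_{\bar r}\wedge1)\ind(T>0.8b),\qquad\chi(u)=\min\{(u-a)_+,2\}.
\]
Then $N\E g\le\lambda(0.8b)=p^{0.4+o(1)}$. On $[0,b]$ we have $\Pp(T>u)=p^{o(1)}e^{-u/2}$ uniformly, and $u^{2\bar r-1}e^{-u/2}$ increases on $[0,0.8b]$. Therefore
\[
\frac{\E(T\wedge0.8b)^{2\bar r}}{\E(T\wedge b)^{2\bar r}}\le p^{o(1)}\frac{(0.8b)^{2\bar r}e^{-0.4b}}{(0.9b)^{2\bar r}e^{-0.45b}}\le p^{0.2-1.8\log(9/8)+o(1)}\to0.
\]
It follows that $N\E g^2\sim\cV$.

There are $O(\log p)$ high exponents, and Lemma \ref{lem:mom}(iii) gives $N\E f_r^2\le p^{0.02}$ for all of them when $n$ is large. By \eqref{eq:R},
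\begin{equation}\label{eq:Rhigh}
\E\Bigl(\max_{r\ {\rm high}}|R_r|\Bigm|\sigma_e\Bigr)+\E\max_{r\ {\rm high}}f_r\le p^{-0.48}.
\end{equation}
Write $g_e=g(\sigma_e)$. Since $f_r\ge g$ for all $r\le\bar r$, we have, with maxima over high $r$,
\[
\Xi^\circ+g_e-\max_r(|R_r|+\E f_r)\le\Xi\le\Xi^\circ+\max_r\{|R_r|+f_r(\sigma_e)\}.
\]
The function $\chi$ is nondecreasing and $1$-Lipschitz, and $\Xi^\circ$ is independent of $\sigma_e$. Since $0\le g\le1$, we obtain
\begin{align*}
\Cov\{g_e,\chi(\Xi)\}&\ge\E[g_e\{\chi(\Xi^\circ+g_e)-\chi(\Xi^\circ)\}]-2p^{-0.48}\E g\\
&\ge\E g^2\ \Pp(a\le\Xi^\circ\le a+1)-2p^{-0.48}\E g.
\end{align*}
Sum over $e$. By pairwise independence and $\Var\chi(\Xi)\le1$, the left sides add up to at most $(N\E g^2)^{1/2}$. The error terms add up to $o(1)$. This proves \eqref{eq:high}.

\paragraph{The upper bound.}
For any vector $z$, the indicators of $\{S^\circ+z\le x\}$ and $\{S^\circ\le x\}$ can differ only if
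\[
|S_r^\circ-x_r|\le|z_r|\ \hbox{for some low }r,\qquad\hbox{or}\qquad|\Xi^\circ|\le\max_{r\ {\rm high}}|z_r|.
\]
First take $z=R$. By \eqref{eq:R}, $\Pp(|R_r|>p^{-1/3}\mid\sigma_e)\le Cp^{-1/3}$ for each low $r$. By \eqref{eq:Rhigh}, the maximum of $|R_r|$ over high $r$ exceeds one with conditional probability at most $p^{-0.48}$. Together with \eqref{eq:low}--\eqref{eq:high}, this gives
\[
\kappa\le C(\cV^{-1/2}+p^{-1/3}\log p).
\]
Next take for $z$ a fixed value of $\xi$. Since $f_r\le1+f_{\bar r}$ and $\E f_{\bar r}\le C$, the same bounds give
\[
|F_\theta(x-\xi)-F_\theta(x)|\le C(1+f_{\bar r})\cV^{-1/2}.
\]
Finally, $(1\wedge\lambda)\E(f_{\bar r}\mid T>y)\le C$ by Lemma \ref{lem:single}(ii). Substitution in \eqref{eq:interp} proves \eqref{eq:block}, and hence $\Dep(\cR)\to0$.

\paragraph{Necessity.}
Suppose that $r=\bar r\ge(1+\delta)\log p$ along a subsequence, for some $\delta>0$. We have $\lambda(be^{-t})\le Ce^{bt/2}$ for all $t\ge0$. This follows from \eqref{eq:lam} for $t\le2$ and from $\lambda\le N$ for $t>2$. Then \eqref{eq:Vint} gives $\cV=O(1)$.

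Let $\bar S$ be the centered sum of the variables $f_r(\sigma_e)\wedge1$. Its variance is $\cV$, and $\E(\bar S^2\mid\sigma_e)\le C$ by \eqref{eq:R}. Fix $u>1$, put $y=4\log(2u+1)$, and let
\[
E=\Bigl\{\sum_ef_r(\sigma_e)-N\E(f_r\wedge1)>u\Bigr\}.
\]
This event has the form $\{Z_r>x\}$. On $\{L\le b\}$ it coincides with $\{\bar S>u\}$. For large $n$, the inequality $T(\sigma_e)>b+y$ implies $f_r(\sigma_e)\ge2u+1$, and then $E^c$ implies $\bar S\le-u$. Chebyshev's inequality and a union bound over $e$ give
\[
\Pp(E,\,L\le b)\le Cu^{-2},\qquad\Pp(E^c,\,L>b+y)\le C\lambda(b+y)u^{-2}.
\]
By \eqref{eq:poisson}, $\Pp(L\le b)\to e^{-1}$ and $\Pp(L>b+y)\to1-G(y)\ge e^{-y/2}/2$. If $\Dep(\cR)\to0$, both $\Pp(E)$ and $\Pp(E^c)$ would be at most $Cu^{-2}+o(1)$, with $C$ independent of $u$. This is impossible for large $u$. \qed

\section{Proof of Proposition \ref{prop:classes}}

\paragraph{Assumption \ref{A1}.}
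In class (V), the standardized statistic has the form $\sum_ic_{i\sigma(i)}$ with $\max_{i,j}|c_{ij}|\le Cn^{-1/2}$. It is asymptotically standard normal by the combinatorial central limit theorem \citep{Hoeffding}. This gives (a). Any transposition changes it by at most $Cn^{-1/2}$. This gives (c), and it gives (b) by Azuma's inequality for the martingale that reveals $\sigma(1),\sigma(2),\ldots$ in turn.

In classes (W) and (Q), part (a) is the classical limit theorem for U-statistics \citep[Section 5.5]{Serfling}. The limits are $\chi_1^2$ and $|\sum_v\omega_v(\zeta_v^2-1)/\omega_1|$, where the $\zeta_v$ are independent standard normal variables. Neither has atoms.

For (b), let $U_k$ be the $k$th term of the Hoeffding decomposition, $d\le k\le m$. For a bounded completely degenerate kernel of order $k$, Proposition 2.3 of \citet{AG} gives
\begin{equation}\label{eq:AG}
\Pp(|U_k|>u)\le C\exp(-cnu^{2/k}),\qquad u>0.
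\end{equation}
Since $U_k$ is bounded, the exponent $2/k$ can be replaced by $2/d$ after changing $c$. This gives (b).

For (c), the transposition exchanges two adjacent ranks in the first coordinate. It changes the kernel only on the $m$-subsets that contain both observations concerned. So $A_{st}$ changes by $O(n^{-2})$, which implies (c) on both scales in \eqref{eq:T}.

\paragraph{Assumption \ref{A2}.}
Let $T'=T$ in cases (i) and (ii). In case (iii), let $T'$ be the statistic in \eqref{eq:T} without the absolute value. Theorems 1 and 2 of \citet{HCL} and Theorem 4.2 of \citet{DHS} state that, for every sequence $p\to\infty$ in the given range,
\begin{equation}\label{eq:gumbel}
\Pp\Bigl(\max_{s<t}T'_{st}\le4\log p+2\nu\log\log p+y\Bigr)\to\exp(-c_2e^{-y/2}).
\end{equation}
Here $c_2>0$ depends only on the statistic. We have $\nu=-1/2$ in (i) and (ii), and $\nu=\mu_1/2-1$ in (iii), where $\mu_1$ is the multiplicity of $\omega_1$. The third-moment condition on the scores in \citet{HCL} follows from the bound on their maximum in (V).

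Given $x_n\to\infty$ with $x_n=O(\log p)$, choose integers $p'\to\infty$ with $4\log p'+2\nu\log\log p'=x_n+o(1)$. Then $\log p'=O(\log p)$, so \eqref{eq:gumbel} holds in dimension $p'$. By \eqref{eq:poisson}, $\binom{p'}2\Pp(T'>x_n)\to c_2$. That is,
\[
\Pp(T'>x_n)\sim2c_24^{-\nu}x_n^\nu e^{-x_n/2}.
\]

It remains to bound the lower tail in (iii). Let $\chi_v$ be the eigenfunctions and $Y_1,\ldots,Y_n$ the bivariate observations. The second-order term of $T'$ is
\[
\omega_1^{-1}\sum_v\omega_v\Bigl[\Bigl\{n^{-1/2}\sum_i\chi_v(Y_i)\Bigr\}^2-n^{-1}\sum_i\chi_v(Y_i)^2\Bigr],
\]
which is bounded below by a constant. Applying \eqref{eq:AG} to the terms with $k\ge3$ gives
\[
\Pp(T'<-x_n)\le C\exp\{-cx_n(n/x_n)^{1/3}\}.
\]
This is negligible against the upper tail, so Assumption \ref{A2} holds. Finally, the one-sided and two-sided maxima differ with probability at most
\[
\Pp(L\le\log p)+N\Pp(T'<-\log p)\le p^{-3/2+o(1)},
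\]
by the last bound and \eqref{eq:poisson}. \qed

\end{document}
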